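# CONVEXIFICATION OF QUADRATIC PROGRAMMING PROBLEMS: FINITE TERMINATION AND A COMPLEXITY THRESHOLD AT TWO NEGATIVE EIGENVALUES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

An indefinite quadratic programming problem can often be made convex by adding squares of constraint functions to its objective. The solution of the convex problem is a Kuhn-Tucker point of the original one if the constraints used are active there. Wierzbicki asked in 1978 whether superfluous terms can be deleted automatically, with finite termination. The paper gives such an algorithm, assuming only that the problem is feasible and that all the terms together make it strictly convex.

The main result determines when this task, and local solution in general, can be carried out efficiently. It concerns exact solutions, rational data and bounded feasible sets. If the Hessian has one negative eigenvalue, a local minimizer and a correct set of convexifying terms are found in polynomial time, although every polygonal descent path may need exponentially many segments. With two negative eigenvalues, and with bound constraints only, finding a Kuhn-Tucker point is CLS-complete, finding a correct convexification is PLS-complete, and finding a local minimizer is NP-hard. On general polytopes, the first of these tasks remains CLS-complete when the objective is a linear function minus the squares of two variables.

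## 1. INTRODUCTION

Quadratic approximation methods for nonconvex problems generate indefinite quadratic subproblems. Wierzbicki [22] convexified them by penalty terms for the constraints estimated to be strongly active. In Section 3.4 of that paper he suggested starting with too many terms and deleting those that distort the solution. He left open how to prevent cycling.

Behind this question stands a broader one: how much nonconvexity can a quadratic problem contain before its local solution ceases to be a matter of convex programming? Three kinds of local solution have to be distinguished.

A. *Kuhn-Tucker points.* Finding one is complete for the class CLS, as shown by Fearnley, Goldberg, Hollender and Savani [7].

B. *Second-order points*, at which the Hessian is also positive semidefinite on the subspace tangent to the active constraints. If it is positive definite there, the point will be called *convexifiable*; these are exactly the possible results of Wierzbicki's procedure. Related tasks are PLS-complete for quadratic functions of binary variables [19] and for general smooth functions [10], [13].

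C. *Local minimizers.* Both recognizing one [17] and finding one [2] are NP-hard.

The natural measure of nonconvexity is the number of negative eigenvalues of the Hessian. Global minimization is NP-hard already for one [18]; see also [24]. For any fixed number, it can be approximated in time polynomial in the inverse relative accuracy [21]. To my knowledge, the dependence of tasks A, B, C on this number has not been determined. For exact solutions on rational polytopes, the answer obtained here is as follows.

| Point sought | At most one negative eigenvalue | At most two |
|---|---|---|
| Kuhn-Tucker point | polynomial | CLS-complete |
| Second-order or convexifiable point | polynomial | PLS-complete |
| Local minimizer | polynomial | NP-hard |

Thus tasks A and B are as hard with two negative eigenvalues as with any number of them.

The closest earlier work is [7]. It simulates a piecewise linear circuit with two inputs by geometrically weighted quadratic terms, and assembles the circuit from steep-sided pieces on interleaved grids. Both devices are borrowed here, and the CLS-completeness under bound constraints should be regarded as a refinement of that theorem. The further results rest on two properties of the simulation in Section 3. It is strictly convex in all variables except the inputs. Moreover, its second-order points yield exact local minimizers of the circuit.

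The argument for the second property resembles the analysis of penalty methods for complementarity constraints [11] and uses a regularity condition of the type studied in [9]. There is also a precedent in game theory: bimatrix games of rank one are solved by bisection [1], while those of a larger constant rank are hard [15]. Other sources are credited where they are used.

## 2. PRELIMINARIES

### 2.1. Convexifying sets

Consider the problem

$$(1)\qquad \underset{x\in X}{\text{minimize}}\ \ q(x)=\langle c,x\rangle+\tfrac12\langle x,Hx\rangle;\qquad X=\{x\in\mathbb R^n:\langle a_i,x\rangle\le b_i,\ i\in I\},$$

where $H$ is symmetric, $I$ is finite and $X\neq\emptyset$. An equation counts as two inequalities. Let $I(x)$ be the set of constraints active at $x$, and put

$$T(S)=\{v:\langle a_i,v\rangle=0,\ i\in S\}.$$

A point $x\in X$ is a *Kuhn-Tucker point* if $\langle\nabla q(x),x'-x\rangle\ge0$ for all $x'\in X$. Equivalently, for some $S\subset I$ and some multipliers $y_i$, it solves the linear system

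$$(2)\qquad x\in X,\qquad \langle a_i,x\rangle=b_i,\ \ y_i\ge0\quad(i\in S),\qquad \nabla q(x)+\sum_{i\in S}y_ia_i=0 .$$

It is a *second-order point* if, in addition, $H$ is positive semidefinite on $T(I(x))$. It is *convexifiable* if $H$ is positive definite there. Every local minimizer is a second-order point.

Call $S$ *convexifying* if $H$ is positive definite on $T(S)$. By [5], this holds exactly when

$$(3)\qquad q_S(x)=q(x)+\frac\rho2\sum_{i\in S}\big(\langle a_i,x\rangle-b_i\big)^2$$

is strictly convex for all large $\rho$. Up to a constant, (3) is the objective of subproblem (51) in [22]. If $X$ is bounded, then $T(I)=\{0\}$, so $I$ is convexifying.

The gradients of $q$ and $q_S$ agree wherever $S\subset I(x)$. Hence $x$ is convexifiable if and only if it minimizes a strictly convex $q_S$ on $X$ for some $S\subset I(x)$. Such a set $S$ is a correct convexification.

### 2.2. Short numbers and rounding

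In statements about complexity all data are rational. A number is *short* if its binary length is bounded by a fixed polynomial in the length of the data.

Solvable linear systems and linear programs have short solutions [20]. Convex quadratic programs are solved exactly in polynomial time [14]. By Cauchy's bound, the nonzero roots of a nonzero polynomial with short coefficients and polynomially bounded degree have moduli between two short positive numbers. These numbers depend only on the bounds for length and degree.

*Lemma 1. One can compute short positive numbers $\bar\rho$ and $\delta$ such that, for every $S\subset I$:*

*a) if $S$ is convexifying, then $q_S$ is strictly convex for all $\rho\ge\bar\rho$;*

*b) if (2) can be satisfied with error at most $\delta$ in each equation and inequality, then it has an exact solution, which can be found in polynomial time.*

*Proof.* The leading principal minors of the Hessian of $q_S$ are polynomials in $\rho$ with short coefficients. They are positive for large $\rho$, hence beyond Cauchy's bound. This proves a).

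The least attainable error in (2) is the value of a linear program with short data. It is therefore zero or exceeds a short positive bound independent of $S$. This proves b). ∎

### 2.3. Search problems

The class PLS [12] consists of the problems reducible to finding a local optimum when a starting solution, the cost of a solution, and a better neighbor (if there is one) are computable in polynomial time. The class CLS equals PPAD ∩ PLS [6]. Two published results will be used.

(I) The following problem is PLS-hard [16]; see also [6]. A Boolean circuit computes a map $C$ of $\{0,\dots,2^k-1\}$ into itself, with $C(0)>0$. Find $a$ such that $C(a)>a$ and $C(C(a))\le C(a)$.

(II) The following problem is CLS-hard [6]. One is given numbers $L,\varepsilon>0$ in binary and a function $f$ on $[0,1]^2$ with $L$-Lipschitz gradient. Both $f$ and $\nabla f$ are given by circuits that can be evaluated in polynomial time. Find a point at which $-\nabla f$ is within $\varepsilon$ of the normal cone of the square. The corresponding problem on any rational polytope belongs to CLS.

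By (II) and Lemma 1b), finding an exact Kuhn-Tucker point of (1) on a polytope belongs to CLS.

### 2.4. Problems with one negative eigenvalue

Let $X$ be bounded and let $H$ have at most one negative eigenvalue. Symmetric Gaussian elimination gives $H=H_+-\gamma aa^{\mathsf T}$ with short data, $H_+$ positive semidefinite and $\gamma\ge0$. Let $[t_0,t_1]$ be the range of $\langle a,x\rangle$ on $X$, and define

$$(4)\qquad \varphi(t)=\min\{q(x):x\in X,\ \langle a,x\rangle=t\}.$$

For each $t$ this is a convex quadratic program.

*Lemma 2. One can compute a short integer $D$ with the following property. The interval $[t_0,t_1]$ has a finite subdivision, by rationals with denominators at most $D$, such that on each closed subinterval $\varphi$ is constant or strictly monotone.*

*Proof.* For each $S$, write the system (2) for the problem (4), treating $t$ as a further unknown. It is a linear system with short data. The values of $t$ for which it is solvable form a closed interval with short endpoints, possibly empty. These intervals cover $[t_0,t_1]$.

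On an interval of positive length, interpolate linearly between short solutions at the two endpoints. This gives solutions of (4) throughout the interval. Hence $\varphi$ is there a polynomial of degree at most two with short coefficients. Subdivide at all endpoints and at the vertices of these parabolas. ∎

The subdivision may have exponentially many points. It will never be constructed.

## 3. QUADRATIC REPRESENTATIONS OF PIECEWISE LINEAR FUNCTIONS

### 3.1. Networks and their convexity

A *network* with input $z\in Z=[0,N]^d$ consists of gates

$$(5)\qquad t_i=\alpha_i(z)+\sum_{j<i}\alpha_{ij}u_j,\qquad u_i=(t_i)_+=\max(0,t_i),\qquad i=1,\dots,r,$$

and an output $F(z)=\ell(z,u)$. The functions $\alpha_i$ and $\ell$ are affine, and the constant term of $\alpha_i$ is the *bias* of gate $i$. Absolute values, minima and maxima are always formed as

$$|t|=2t_+-t,\qquad \min(a,b)=a-(a-b)_+,\qquad \max(a,b)=b+(a-b)_+ .$$

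To define a *formal gradient* at $z$, choose slopes $\sigma_i\in[0,1]$, with $\sigma_i=1$ if $t_i>0$ and $\sigma_i=0$ if $t_i<0$. Then apply the chain rule with $du_i=\sigma_i\,dt_i$. Every one-sided derivative $F'(z;e)$ equals $\langle G,e\rangle$ for some formal gradient $G$.

Choose a short $U$ exceeding every $|t_i|$ on $Z$, even after the biases are changed by at most one. In the variables $x=(z,u,w)$ define

$$(6)\qquad Y=\{x:\ z\in Z,\ \ 0\le u_i,w_i\le U,\ \ u_i-w_i=t_i(z,u)\ \text{ for all } i\},$$

$$(7)\qquad \Pi(x)=\sum_{i=1}^r\theta^{2i}u_iw_i,\qquad \theta=\Big(2+2\sum_{i,j}|\alpha_{ij}|\Big)^{-1}.$$

Write the equations in (6) as $Ex=\beta$, and directions as $v=(dz,du,dw)$. On $Y$ one has $\Pi\ge0$. For each $z$ there is exactly one point of $Y$ with $\Pi=0$, namely the one given by (5). It is denoted by $x^*(z)$ and called a *graph point*.

The network is *regular* if, at every point of $Y$, the gradients of the equations and of the active bounds are linearly independent. In this case the variables that are at a bound can be given arbitrary increments by a direction with $Ev=0$.

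*Lemma 3. a) The quadratic form $\Pi$ is positive definite on $\{v:Ev=0,\ dz=0\}$. Consequently $\Pi(x)\ge\omega\|x-x^*(z)\|^2$ on $Y$ for a short $\omega>0$. For any linear function $h(z)$, every Kuhn-Tucker point of $\Pi+h$ on $Y$ is a graph point.*

*b) There is a short $\eta_0>0$ such that adding $\eta^i$ to the $i$-th bias, for all $i$, makes the network regular whenever $0<\eta\le\eta_0$.*

*Proof.* Let $Ev=0$ and $dz=0$, and put $y_i=\theta^i du_i$. Then

$$\Pi(v)=\|y\|^2-\sum_{j<i}\alpha_{ij}\theta^{\,i-j}y_iy_j\ \ge\ \tfrac12\|y\|^2 .$$

Since $y=0$ implies $v=0$, the form is positive definite. Thus $\Pi$ is strongly convex, with a short modulus, on each section of $Y$ with $z$ fixed. Its minimum there is zero. A Kuhn-Tucker point of $\Pi+h$ minimizes $\Pi$ on its own section. This proves a).

Suppose regularity fails at some point. Then a nonzero combination of the equations involves only variables that are at their bounds. Its coefficients $\lambda_i$ can be chosen short, independently of $\eta$. Substituting the bounds gives $\lambda_0+\sum_i\lambda_i\eta^i=0$ with a short $\lambda_0$. Cauchy's bound excludes this for small $\eta>0$. ∎

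### 3.2. Stationary points of the representation

*Lemma 4. For a regular network one can compute a short $\varepsilon>0$ such that $q=\Pi+\varepsilon\ell$ has the following properties on $Y$.*

*a) From any Kuhn-Tucker point one can compute in polynomial time a point $\bar z\in Z$ at which, for some formal gradient $G$ of $F$, the vector $-G$ is normal to $Z$.*

*b) Every second-order point has the form $x^*(z)$, where $z$ is a local minimizer of $F$ on $Z$.*

*Proof.* Let $x=(z,u,w)$ be a Kuhn-Tucker point and $S=I(x)$. The system (2) for the objective $\Pi$ is satisfied with error $\varepsilon\|\nabla\ell\|_\infty$. Choose $\varepsilon$ so that Lemma 1b) applies, and let $\bar x$ be an exact solution.

By Lemma 3a), $\bar x=x^*(\bar z)$ for some $\bar z$. Every bound active at $x$ is active at $\bar x$; in particular, no bound $U$ is active at either point. Moreover, $\nabla\Pi(\bar x)$ is orthogonal to $T(S)$.

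Let $\bar t_i$ be the gate inputs at $\bar z$. The first step is to show that

$$(8)\qquad \bar t_i>0\ \Rightarrow\ u_i>0=w_i;\qquad\qquad \bar t_i<0\ \Rightarrow\ w_i>0=u_i .$$

Let $\bar t_i>0$. Then $\bar u_i>0$, and so $u_i>0$. Suppose that $w_i>0$ as well. Regularity at $\bar x$ gives a direction $v$ with $Ev=0$ and $dw_i=1$ that keeps all other bounds active at $\bar x$. This direction lies in $T(S)$. But $\langle\nabla\Pi(\bar x),v\rangle=\theta^{2i}\bar u_i>0$, a contradiction. The other implication is symmetric.

To prove a), let $\mu_i,\nu_i\ge0$ be the multipliers at $x$ of the bounds $u_i\ge0$ and $w_i\ge0$. If $u_i+w_i>0$, put $\sigma_i=u_i/(u_i+w_i)$. Otherwise choose $\sigma_i\in[0,1]$ with $\mu_i\sigma_i=\nu_i(1-\sigma_i)$. By (8), these slopes define a formal gradient $G$ at $\bar z$.

For an arbitrary $dz$, define successively

$$du_i=\sigma_i\,dt_i,\qquad dw_i=(\sigma_i-1)\,dt_i .$$

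The resulting direction satisfies $Ev=0$ and, for every $i$,

$$w_i\,du_i+u_i\,dw_i=0,\qquad \mu_i\,du_i+\nu_i\,dw_i=0 .$$

Multiply the stationarity equation at $x$ by this direction. Only $\varepsilon\langle G,dz\rangle$ and the terms for the bounds on $z$ remain. Thus $-G$ is normal to $Z$ at $z$. It is also normal at $\bar z$, where the same bounds are active.

To prove b), suppose that $u_i,w_i>0$ for some $i$. By (8), $\bar u_i=\bar w_i=0$. Regularity gives $v\in T(S)$ with $du_i=1$ and $dw_i=-1$ that keeps all other bounds active at $\bar x$. Every other gate has a variable equal to zero at $\bar x$, so $du_j\,dw_j=0$ for $j\ne i$. Hence $\Pi(v)=-\theta^{2i}<0$, and $x$ is not a second-order point.

A second-order point is therefore a graph point $x^*(z)$. For $z'\in Z$, the path $s\mapsto x^*(z+s(z'-z))$ is affine for small $s\ge0$, and $q=\varepsilon F$ along it. The Kuhn-Tucker condition gives $F'(z;z'-z)\ge0$. Since $F$ is piecewise linear, $z$ is a local minimizer. ∎

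### 3.3. Passage to bound constraints

A Kuhn-Tucker point on a box is *nondegenerate* if all active bounds have positive multipliers and the Hessian in the remaining variables is nonsingular. If all Kuhn-Tucker points are nondegenerate, then second-order points, convexifiable points and local minimizers coincide.

*Lemma 5. Let $q$ be as in Lemma 4, and let $B$ be the box defined by the bounds in (6). One can construct in polynomial time a quadratic function $q'$, strictly convex in $(u,w)$, all of whose Kuhn-Tucker points on $B$ are nondegenerate. From any such point one can compute in polynomial time a Kuhn-Tucker point of $q$ on $Y$. If the first point is a second-order point, so is the second.*

*Proof.* Put

$$q'(x)=q(x)+M\|Ex-\beta\|^2+\sum_i\eta^ix_i,\qquad 0<\eta\le1 .$$

By Lemmas 3a) and 1a), $q'$ is strictly convex in $(u,w)$ for all $M$ above a short threshold.

Let $x$ be a Kuhn-Tucker point on $B$. Testing its defining inequality at a point of $Y$ gives $2M\|Ex-\beta\|^2\le K$, where $K$ is short and independent of $M$ and $\eta$. Let $S$ consist of the equations and the bounds active at $x$. With the multipliers $2M(Ex-\beta)$ for the equations, the system (2) for $q$ on $Y$ holds with error at most $\max(\eta,\sqrt{K/2M})$.

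For suitable short $M$ and $\eta$, Lemma 1b) gives an exact solution $\bar x$. Directions in $T(I(\bar x))$ satisfy $Ev=0$ and keep the bounds active at $x$. The Hessian forms of $q$ and $q'$ agree on these directions. Hence the second-order property passes from $x$ to $\bar x$.

It remains to obtain nondegeneracy. Let $J$ index the variables strictly between their bounds at $x$. Let $J'\supset J$ index those with zero partial derivative of $q'$. If $x$ is degenerate, the $J'\times J$ block of the Hessian has dependent rows. Combine the equations $\partial_iq'(x)=0$, $i\in J'$, by a short dependence $\lambda\neq0$. The free variables cancel, leaving $\lambda_0+\sum_i\lambda_i\eta^i=0$ with a short $\lambda_0$. This is excluded by choosing $\eta$, after $M$, below Cauchy's bound. ∎

### 3.4. Networks defined by large tables

From now on $d=2$, unless stated otherwise. Let $N=2^k-1$. Suppose a Boolean circuit assigns to every grid point $g\in\{0,\dots,N\}^2$ an affine function $P_g$ with integer coefficients. On the square $Q_g=\{z\in Z:\|z-g\|_\infty\le3/4\}$ put

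$$(9)\qquad F_g(z)=P_g(z)+\kappa\|z-g\|_1+\Lambda\sum_{i=1}^2\big(|z_i-g_i|-0.6\big)_+ ,$$

where $\kappa\ge0$ is a given integer. There are exponentially many of these pieces. However, the squares within one parity class $p\in\{0,1\}^2$ are disjoint, so one subnetwork can serve the whole class.

*Lemma 6. One can construct in polynomial time a number $\Lambda>0$ and a regular network $F=\min_pF^p$ with the following properties.*

*a) If $F^p(z)=F(z)$, there is a grid point $g\equiv p\pmod 2$ with $\|z-g\|_\infty<0.7$. This point is said to lead at $z$. It satisfies $F_g(z)\le F_{g'}(z)+0.02$ whenever $z\in Q_{g'}$.*

*b) In this situation every formal gradient of $F^p$ at $z$ has the form*

$$(10)\qquad \nabla P_g+\kappa\xi+\Lambda\zeta,$$

*where $\|\xi\|_\infty\le1$, $\zeta_i(z_i-g_i)\ge0$, and $\zeta_i=0$ if $|z_i-g_i|\le0.55$.*

*c) Every formal gradient of $F$ at $z$ is a convex combination of vectors (10) for points that lead at $z$.*

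*Proof.* First construct, for each $p$, a network $L^p$ that equals $P_g$ on every $Q_g$ with $g\equiv p$.

If $g_i=2m+p_i$, then $y=(z_i-p_i+1)/2$ lies in $[m+\frac18,m+\frac78]$. The function

$$\chi(t)=\tfrac12(16t+1)_+-\tfrac12(16t-1)_+$$

equals $1$ for $t\ge\frac18$ and $0$ for $t\le-\frac18$. The binary digits of $m$ are obtained from the highest downward: compute $b=\chi(y-2^j)$ and replace $y$ by $y-2^jb$. The Boolean circuit is simulated by the operations $1-b$ and $(b+b'-1)_+$. The product of a digit with a variable is

$$bz_i=\big(z_i+1-(N+2)(1-b)\big)_+-b .$$

Write each coefficient of $P_g$ as a difference of two binary numbers. Then $P_g(z)$ is a fixed linear combination of digits and such products. This defines $L^p$.

On $Q_g$, the input of each gate either has modulus at least one or has formal gradient zero. By induction over the gates, sufficiently small changes of the biases leave all formal gradients there unchanged. In particular, those of $L^p$ remain equal to $\nabla P_g$. Outside these squares only a short bound $|L^p|\le R$, valid on all of $Z$, will be needed.

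Next compute the distance $s_i^p$ from $z_i$ to $p_i+2\mathbb Z$. Start with $y=z_i+p_i$, apply $y\mapsto|y-2^j|$ for $j=k-1,\dots,1$, and finish with $1-|y-1|$. The formal derivative of this chain always lies in $[-1,1]$. The input of each of its gates has modulus at least the distance from $z_i$ to the integers.

Set $\Lambda=10(2R+\kappa+1)$ and

$$F^p=L^p+\kappa(s_1^p+s_2^p)+\Lambda\sum_i(s_i^p-0.6)_+ .$$

Then $F^p=F_g$ on $Q_g$ for $g\equiv p$. The class of a grid point nearest to $z$ gives a value at most $R+\kappa$. Any class with some $s_i^p\ge0.7$ gives at least $R+\kappa+1$.

Form the minimum of the four functions and apply Lemma 3b). A change of bias in a minimum gate only adds a constant to one of its arguments; these constants are absorbed into the $F^p$. All values depend on the biases with a short Lipschitz constant. Hence a short $\eta$ can be chosen so that every gate input and every $F^p$ changes by less than $0.01$. This proves a).

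If $|z_i-g_i|\le0.55$, the gate $(s_i^p-0.6)_+$ still has a negative input. If $0.55<|z_i-g_i|<0.7$, the gates computing $s_i^p$ keep their signs, so its formal derivative is the sign of $z_i-g_i$. This proves b). Finally, c) is the chain rule for the minimum gates. ∎

## 4. TWO ALGORITHMS FOR CONVEXIFICATION

### A. Automatic deletion of convexifying terms

Assume that $I$ is convexifying. Start at (11a) with $S=I$, or at (11c) with any feasible $x$.

(11a) Choose $\rho>0$ so that $q_S$ is strictly convex. Let $x$ minimize $q_S$ on $X$.

(11b) If $S\subset I(x)$, stop.

(11c) While $I(x)$ is not convexifying, repeat the following move.

- Choose $v\in T(I(x))$, $v\ne0$, with $\langle v,Hv\rangle\le0$ and $\langle\nabla q(x),v\rangle\le0$.
- If both numbers vanish, choose the sign of $v$ so that some $\langle a_i,v\rangle>0$.
- If the whole ray $x+sv$, $s\ge0$, is feasible, stop. Otherwise move $x$ to its last feasible point.

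(11d) Set $S=I(x)$ and go to (11a).

### B. Bisection for one negative eigenvalue

Use the assumptions and notation of Section 2.4. Call $t<t_1$ *falling* if $\varphi(t+h)<\varphi(t)$ for all small $h>0$. The point $t_1$ is not falling. For a rational $t<t_1$ with denominator $m$, Lemma 2 shows that the single comparison with $h=1/(mD)$ decides this.

(12a) If $t_0$ is not falling, put $\hat t=t_0$ and go to (12d).

(12b) Bisect $[t_0,t_1]$, keeping the left endpoint falling and the right endpoint not falling, until the length is less than $D^{-2}$.

(12c) Find by continued fractions the rational $\hat t$ with denominator at most $D$ in the final interval.

(12d) Return a vertex $\hat x$ of the solution set of (4) for $t=\hat t$, together with $S=I(\hat x)$.

**Comments.** Step (11d) deletes the terms of all inactive constraints and includes those of all active ones. The moves in (11c) are familiar from inertia-controlling methods [8]. They repair convexity when deletion has destroyed it. Algorithm B does not attempt to decrease $q$ at each step, and Theorem 1d) explains why.

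## 5. TERMINATION AND COMPLEXITY PROPERTIES

*Theorem 1.*

*a) Let $X\neq\emptyset$ and let $I$ be convexifying. Algorithm A never uses the same set $S$ twice. It stops after finitely many steps with a convexifiable point, or with a feasible ray along which $q\to-\infty$.*

*b) Consider data with linearly independent $a_i$, with $b=0$, and with $c=-\sum_i\hat y_ia_i$, $\hat y\ge0$. Let $S^+=\{i:\hat y_i>0\}$, and let $q_{S^+}$ be strictly convex for a given $\rho>0$. For all sufficiently close data, Algorithm A, started with $S=I$ and using this $\rho$, returns the minimizer of $q_{S^+}$ on $X$.*

*c) Let the data be rational, let $X$ be bounded, and let $H$ have at most one negative eigenvalue. Algorithm B returns in polynomial time a convexifiable local minimizer.*

*d) For each $n\ge2$ there is a problem as in c), with $n$ variables, data of length polynomial in $n$ and a single Kuhn-Tucker point, that has the following property. For a certain $x^0\in X$, every polygonal path from $x^0$ to that point within $\{x\in X:q(x)\le q(x^0)\}$ has at least $2^{n-1}$ segments.*

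Part b) is the local situation of [22]. It shows that the algorithm recovers the step used there without an estimate of the strongly active constraints. Part d) applies to any method that moves along segments of descent, whatever its directions. An exponential bound for the active-set method under all pivot rules was obtained earlier in [3].

*Proof.* To prove a), note that the direction in (11c) is not in $T(I)$, because $I$ is convexifying. The required choice of sign is therefore possible. If the ray is feasible, one of the two numbers in (11c) is negative, and $q\to-\infty$ along it. Otherwise the move does not increase $q$ and lowers the dimension of $T(I(x))$. Thus (11c) makes at most $n$ moves.

Let $m(S)$ be the minimum of $q$ on the face $\{x\in X:S\subset I(x)\}$, with $m(S)=+\infty$ if the face is empty. Suppose the point $x$ found in (11a) fails the test (11b), and let $S'$ be the next set. Then

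$$(13)\qquad m(S')\le q(x)<q_S(x)\le m(S).$$

The first inequality holds because (11c) does not increase $q$. The second holds because some term of (3) is positive. The third holds because $q_S=q$ on the face of $S$. Hence no set recurs. A stop in (11b) gives a convexifiable point by Section 2.1.

To prove b), take any $S\supset S^+$. For the reference data, $q_S$ has the minimizer $0$ with multipliers $\hat y$. By strict convexity and linear independence, both depend continuously on the data. So the constraints in $S^+$ stay active for close data, simultaneously for the finitely many sets $S$. By induction, every set generated contains $S^+$, and no move is made in (11c). The final point is a Kuhn-Tucker point of $q$ at which $S^+$ is active. It therefore minimizes $q_{S^+}$.

To prove c), observe that being falling is constant on each half-open interval $[t,t')$ of the subdivision in Lemma 2. The final interval in (12b) must therefore contain a subdivision point other than its left endpoint. It contains no other rational with denominator at most $D$, so this point is $\hat t$.

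Thus $\varphi$ is strictly decreasing immediately to the left of $\hat t$, unless $\hat t=t_0$. It is nondecreasing immediately to the right, unless $\hat t=t_1$. For feasible $x$ near $\hat x$ it follows that

$$q(x)\ge\varphi(\langle a,x\rangle)\ge\varphi(\hat t)=q(\hat x).$$

Suppose that $0\ne v\in T(I(\hat x))$ and $\langle v,Hv\rangle\le0$. For small $s$ the points $\hat x\pm sv$ are feasible, so $\langle\nabla q(\hat x),v\rangle=0$ and $q(\hat x\pm sv)\le q(\hat x)$. If $\langle a,v\rangle\ne0$, this gives $\varphi(t)\le\varphi(\hat t)$ for $t$ slightly less than $\hat t$, which is impossible. If $\langle a,v\rangle=0$, both points solve (4), and $\hat x$ is not a vertex. Hence $\hat x$ is convexifiable.

There are polynomially many bisections, each requiring two convex quadratic programs with short data. Given one solution $x'$ of (4), its solution set is the polytope obtained by adding the equations $H_+x=H_+x'$ and $\langle c,x\rangle=\langle c,x'\rangle$. A vertex is found by linear programming.

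To prove d), put $r=n-1$ and take the network with one input

$$s_0=z\in[0,1],\qquad s_i=|2s_{i-1}-1|,\qquad i=1,\dots,r .$$

Its output $s_r$ alternates between $1$ and $0$ at the points $z=j2^{-r}$. Minimize $q=\Pi-\varepsilon z$ on $Y$, with $w$ eliminated. There are $n$ variables and, by Lemma 3a), at most one negative eigenvalue. Every Kuhn-Tucker point is a graph point, and $q=-\varepsilon z$ on the graph. Hence $x^*(1)$ is the only one.

Take $x^0=x^*(0)$. On the stated level set, $\Pi\le\varepsilon$. For a suitable short $\varepsilon$, Lemma 3a) shows that the affine output function $\ell$ differs there from $s_r(z)$ by at most $1/4$. Along any path from $z=0$ to $z=1$, it must pass $2^r$ times between values at least $3/4$ and values at most $1/4$, alternately falling and rising. It is monotone on each segment, so at least $2^r$ segments are needed. ∎

The main theorem shows that no counterpart of part c) can be expected for two negative eigenvalues.

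*Theorem 2. Consider problems (1) with rational data in which $X$ is a bounded box and $q$ is strictly convex once two specified variables are fixed. In particular, $H$ has at most two negative eigenvalues. For exact solution of these problems:*

*a) Finding a convexifiable point is PLS-complete, and so is finding a second-order point. Both remain PLS-hard when all Kuhn-Tucker points are nondegenerate.*

*b) Finding a Kuhn-Tucker point is CLS-complete.*

*c) Finding a local minimizer is NP-hard.*

*Moreover, if general rational polytopes are admitted:*

*d) Finding a Kuhn-Tucker point of $\langle c,x\rangle-x_1^2-x_2^2$ is CLS-complete.*

Two comments precede the proof. The hard problems in a) satisfy both the full rank postulate and strict complementarity, so their difficulty is unrelated to degeneracy. Also, the constructions use coefficients of widely different magnitudes. They concern exact solutions and are consistent with the approximation result of [21].

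*Proof.* To prove membership in PLS, take as solutions the convexifying sets with nonempty faces. The cost is $m(S)$, the value of a convex quadratic program. The neighbor is the set produced by one pass of Algorithm A with $\rho=\bar\rho$. A starting solution is obtained from (11c).

Choose each direction in (11c), up to sign, by symmetric elimination from $H$ and the active constraints. The directions are then short. The at most $n$ step lengths solve a triangular linear system with short data, so they are short too. Thus a pass takes polynomial time. By (13), a solution without a better neighbor passes the test (11b). It yields a convexifiable point, which is also a second-order point.

To prove hardness in a), take an instance of (I). It is first embedded in a planar grid, in the manner of [6] and [10]. Call $a$ *live* if $C(a)>a$. Define the *channel* as the set of grid points $(a,b)$ with $a\le b$ such that either $b$ is live, or $a$ is live and $b\le C(a)$. Put

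$$h(a,b)=\begin{cases}-a-b-1&\text{on the channel,}\\ \ \ \ a+b&\text{elsewhere.}\end{cases}$$

Consider which grid points have a neighbor with smaller $h$.

- A point outside the channel is not the origin, since $0$ is live. Decreasing a positive coordinate gives a lower neighbor.
- A channel point with $b$ live has the lower neighbor $(a+1,b)$ if $a<b$, and $(a,b+1)$ if $a=b$.
- Any other channel point has $a$ live and $b$ not live. It has the lower neighbor $(a,b+1)$ unless $b=C(a)$.

Thus a grid point without a lower neighbor yields a solution $a$ of (I).

Let $e_g$ be a signed coordinate vector pointing from $g$ to a lower neighbor, with $e_g=0$ if there is none. Apply Lemma 6 with

$$(14)\qquad P_g(z)=2h(g)-\langle e_g,z-g\rangle,\qquad\kappa=0 .$$

Let $z$ be a local minimizer of $F$ and let $g\equiv p$ lead at $z$. Suppose that $e_g\ne0$, and put $s=\langle e_g,z-g\rangle$.

If $s<0.55$, the direction $e_g$ is feasible. By (10), the derivative of $F^p$ in this direction is at most $-1$. Since $F\le F^p$ with equality at $z$, this contradicts local minimality.

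If $s\ge0.55$, put $g'=g+e_g$. Then $\|z-g'\|_\infty<0.7$, and the last term of (9) is no larger for $g'$ than for $g$. Since $h(g')\le h(g)-1$,

$$F_{g'}(z)\le F_g(z)-2+0.7+0.7 .$$

This contradicts Lemma 6a).

Hence $e_g=0$, and one of the at most four grid points within distance $0.7$ of $z$ in each coordinate solves (I). Lemmas 4b) and 5 now give a nondegenerate problem on a box whose second-order points all yield such a $z$. This proves a).

To prove b), take an instance of (II). Choose $N=2^k-1\ge150L/\varepsilon$ and put

$$\phi(z)=\frac{N^2}{L}\,f(z/N),\qquad z\in Z .$$

The gradient of $\phi$ is 1-Lipschitz. Obtain $P_g$ from $\phi(g)+\langle\nabla\phi(g),z-g\rangle$ by rounding $\phi(g)$ and the components of $\nabla\phi(g)$ down to integers. These numbers are computable in polynomial time, and hence by a Boolean circuit of polynomial size. On $Q_g$,

$$(15)\qquad |P_g-\phi|\le4,\qquad \|\nabla P_g-\nabla\phi\|_\infty\le3 .$$

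Apply Lemma 6 with $\kappa=100$. Suppose that $g$ leads at $z$ and $|z_i-g_i|>0.55$. Let $g'$ be the neighbor of $g$ toward $z$ in this coordinate. Passing from $g$ to $g'$ raises the first term of (9) by at most $8$, lowers the second by more than $10$, and does not raise the third. This contradicts Lemma 6a).

Thus $\zeta=0$ in (10). By Lemma 6c), every formal gradient $G$ of $F$ satisfies $\|G-\nabla\phi(z)\|_\infty\le103$. Lemmas 5 and 4a) turn any Kuhn-Tucker point of the resulting problem on a box into a point $\bar z$ at which some $-G$ is normal to $Z$. At $\bar z/N$, the distance from $-\nabla f$ to the normal cone is at most $103\sqrt2\,L/N\le\varepsilon$. This proves hardness. Membership was noted in Section 2.3.

The proof of c) uses a homogeneous objective, as in [2] and [17]. Take a Boolean formula in conjunctive normal form with $m$ variables. For $z_1,z_2\ge0$ put

$$\tau=z_1+z_2,\qquad s_0=z_1,\qquad y_j=2s_{j-1}-\tau,\qquad s_j=|y_j|,\qquad j=1,\dots,m .$$

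Assign the value $y_j$ to the $j$-th variable and $-y_j$ to its negation. Let $V$ be the minimum, over the clauses, of the largest value of a literal in the clause.

If $V>0$ somewhere, the signs of the $y_j$ give a satisfying assignment. Conversely, let $\tau=1$ and let $z_1$ run through the midpoints of the $2^m$ equal subintervals of $[0,1]$. All sign patterns occur, with $|y_j|\ge2^{-m}$. Thus a satisfiable formula gives $V\ge2^{-m}$ at one of these points.

The function $2^{-m-1}\tau-V$ is computed by a network with zero biases and linear output $\ell$. Consider the quadratic form

$$(16)\qquad q=q_0+\varepsilon\,\tau\,\ell,\qquad q_0=\Pi+M\|Ex\|^2 .$$

For a suitable short $M$, both $q_0$ and $q$ are strictly convex in $(u,w)$. On the nonnegative orthant, $q_0$ is nonnegative and vanishes at the graph points. Hence $q_0\ge\omega\Delta^2$ there, where $\Delta=\|x-x^*(z)\|$ and $\omega>0$ is short.

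If the formula is unsatisfiable, then on the orthant

$$q\ \ge\ \omega\Delta^2-\varepsilon\|\nabla\ell\|\,\tau\Delta+\varepsilon\,2^{-m-1}\tau^2 .$$

Choose a short $\varepsilon>0$ with $\varepsilon\|\nabla\ell\|^2<2^{1-m}\omega$. Then $q(x)>0$ for every nonzero $x\ge0$. Since $\langle\nabla q(x),-x\rangle=-2q(x)$, the origin is the only Kuhn-Tucker point on the unit box.

If the formula is satisfiable, $q$ is negative at some graph point and at all its positive multiples. The origin is then not a local minimizer. Any local minimizer on the unit box therefore decides satisfiability, which proves c).

To prove d), the convex part of a problem from b) will be replaced by a linear program. The construction is the sawtooth approximation of a square [23], used in the spirit of [4].

For $t\in[0,1]$ put $W(t)=\min(2t,2-2t)$ and $\psi(t)=t-t^2$. Then $4\psi(t)=W(t)+\psi(W(t))$, and $s+\psi(s)$ is increasing on $[0,1]$. The linear constraints

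$$s_0=t,\qquad 0\le s_j\le2s_{j-1},\qquad s_j\le2-2s_{j-1},\qquad j=1,\dots,m,$$

therefore imply $4\psi(s_{j-1})\ge s_j+\psi(s_j)$, with equality for $s_j=W(s_{j-1})$. Summing with weights $4^{-j}$ and using $0\le\psi\le\frac14$ gives

$$(17)\qquad t^2\ \le\ \min_s\Big(t-\sum_{j=1}^m4^{-j}s_j\Big)\ \le\ t^2+4^{-m-1}.$$

Take a problem from b) on a box $B$, with the two specified variables denoted by $z$. By Lemma 1a), $q_+=q+\gamma\|z\|^2$ is convex for a short $\gamma>0$. By symmetric elimination and rescaling, $q_+$ is an affine function plus a nonnegative rational combination of squares of affine functions with values in $[0,1]$ on $B$.

Apply (17) to each square. For any short $\eta>0$ this gives, in polynomial time, a polytope in variables $(x,s)$ and an affine function $\lambda$ such that

$$q_+(x)\le\min_s\lambda(x,s)\le q_+(x)+\eta\qquad\text{for all }x\in B .$$

Up to a constant, the objective $\lambda/\gamma-\|z\|^2$ has the form required in d).

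A Kuhn-Tucker point $(\tilde x,\tilde s)$ of this objective minimizes the affine function $\lambda-2\gamma\langle\tilde z,z\rangle$ on the polytope. Hence $\tilde x$ minimizes the convex function

$$\tilde q(x)=q_+(x)-2\gamma\langle\tilde z,z\rangle$$

on $B$ to within $\eta$. Note that $\nabla\tilde q(\tilde x)=\nabla q(\tilde x)$.

Let $\delta$ be given by Lemma 1 for $q$ on $B$. Let $K\ge1$ bound the diagonal of the Hessian of $q_+$, and choose $\eta<\delta^2/(2K)$. Suppose that $|\partial_iq(\tilde x)|>\delta$. Then $\tilde x_i$ is within $\delta$ of the bound lying in the direction of decrease. Otherwise a step of length $\delta/K$ in this coordinate would lower $\tilde q$ by at least $\delta^2/(2K)$.

Let $S$ consist of these bounds, with multipliers $|\partial_iq(\tilde x)|$. Then (2) holds with error at most $\delta$, and Lemma 1b) yields an exact Kuhn-Tucker point of $q$ on $B$. Thus b) reduces to d). Membership in CLS again follows from Section 2.3. ∎

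## 6. CONCLUSIONS

Convexifying terms can be deleted automatically without cycling, and no regularity of the constraints is needed for this. The cost of exact local solution on rational polytopes has a sharp threshold. With one negative eigenvalue, polynomially many convex problems suffice. With two, a polynomial convexification algorithm would solve every problem in PLS, even if it worked only for nondegenerate problems with bound constraints. The reason is that a strictly convex quadratic program can evaluate an arbitrary network of its parameters, so two nonconvex directions already carry the full difficulty of local search in the plane.

One gap remains. For the concave objective of Theorem 2d), finding a convexifiable point is CLS-hard and belongs to PLS. The approximation (17) need not preserve second-order points, and the exact complexity of this case is left open.
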